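# A One-Dimensional Proof of the KCI Limit Theorem and Application in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based conditional independence test (KCI-test) of Zhang, Peters, Janzing and Schölkopf rests on one limit theorem: under uncorrelatedness, the summed squared cross-products of empirical kernel principal components converge to a weighted sum of $\chi^2_1$ variables. We give a short, complete proof of all three statements of this theorem from the law of large numbers and the central limit theorem for *real* variables. The data are projected on one random Gaussian direction, and the weighted $\chi^2$ sum appears as the conditional variance of the projection. No alignment of eigenvectors, tightness argument or double-limit theorem is needed. We then derive the null distributions of the unconditional and conditional tests.

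## 1 Introduction

Tests of independence and conditional independence (CI) are basic tools in statistics and causal discovery. For continuous variables a standard choice is the KCI-test of Zhang et al. (2011). Its null distribution comes from their Theorem 3, which concerns the first $L$ principal components of two kernel matrices, either for fixed $L$ or for $L$ equal to the sample size $n$.

There are two difficulties in proving this theorem. The features are infinite-dimensional, and the principal components are estimated from the same sample, possibly with repeated eigenvalues.

The existing arguments known to us are of three kinds. The first is the original sketch. It quotes convergence results for eigenvectors of kernel matrices, rotates these vectors within each eigenspace, applies the multivariate central limit theorem (CLT), and lets $L$ grow by a double-limit theorem. It leaves unverified both the passage from convergence of each summand to convergence of the normalized sum and the tail condition for the double limit. The second kind uses the theory of degenerate V-statistics (Gretton et al., 2008; Zhang et al., 2018) and treats independent variables with $L=n$. The third kind proves weak convergence to a Gaussian element of a Hilbert space and then takes norms (Fernández and Rivera, 2022; Tang and Li, 2026). For fixed $L$ one adds a Hilbert-space law of large numbers (LLN) and a perturbation bound, as in functional data analysis (Dauxois et al., 1982; Kokoszka et al., 2008).

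The third route is the simplest that we know. Its work lies in the infinite-dimensional limit theorems. For instance, Fernández and Rivera construct the Gaussian limit, prove convergence of finite-dimensional truncations, require a tail bound as $n\to\infty$, and invoke the double-limit theorem. The LLN takes a separate approximation argument.

In this paper we remove these steps. A Gaussian integral turns the Laplace transform of a squared norm into the characteristic function of a sum of real variables, which are i.i.d. given the Gaussian. This one observation yields the limit law, its $\chi^2$ form, and the consistency of the empirical covariance. What remains is linear algebra, which we also prove. Beyond elementary measure theory and the spectral theorem for compact operators, the proof of Theorem 3 uses only the scalar LLN, the scalar CLT and the continuity theorem for Laplace transforms.

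The Gaussian integral itself is classical. It is the Hubbard–Stratonovich transformation (Hubbard, 1959), and it occurs in the usual proof of the theorem of Sazonov (1958). The link between norms and random projections is central to Diaconis and Freedman (1984), and Cuesta-Albertos et al. (2019) prove limit theorems given a random direction. Our contribution is its use to prove the present theorem, which we have not seen elsewhere.

## 2 Characterization of Kernels and Norms

We keep the notation of Zhang et al. (2011) where possible. The pairs $(x_t,y_t)$, $t\le n$, are i.i.d. copies of $(X,Y)$. The kernels $k_\mathcal X$ and $k_\mathcal Y$ are measurable and positive definite, with separable reproducing kernel Hilbert spaces (RKHS's) $\mathcal H_\mathcal X$ and $\mathcal H_\mathcal Y$. A kernel is *centred* if all functions in its RKHS have mean zero. The centralized kernel matrix is $\widetilde{\mathbf K}_X=\mathbf H\mathbf K_X\mathbf H$, with $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^T$. It does not change when the kernel is centred.

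Zhang et al. assume throughout that all RKHS's involved are square integrable. We spell this out, for the two kernels and their product, as
$$\mathbb E\,k_\mathcal X(X,X)<\infty,\qquad \mathbb E\,k_\mathcal Y(Y,Y)<\infty,\qquad \mathbb E[k_\mathcal X(X,X)k_\mathcal Y(Y,Y)]<\infty. \tag{1}$$
Bounded kernels satisfy (1), and under independence the third condition follows from the other two. In general the third expectation is the sum of the $\chi^2$ weights for $L=\infty$, so it must be finite for that limit to be finite. Section 4 shows that the theorem is false under the natural weaker readings of the assumption.

For vectors and matrices, finite or infinite, $\|\cdot\|^2$ is the sum of the squared entries, and $\|\cdot\|_{op}$ is the operator norm. The infinite matrices with $\|\cdot\|<\infty$ form a separable Hilbert space. A bar denotes a sample mean.

Let $\lambda^*_{X,1}\ge\lambda^*_{X,2}\ge\cdots$ be the positive eigenvalues of the integral operator of $k_\mathcal X$ on $L^2(P_X)$, with orthonormal eigenfunctions $u_{X,i}$, and similarly for $Y$. Put
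$$\xi(x)=\big(\sqrt{\lambda^*_{X,i}}\,u_{X,i}(x)\big)_{i\ge1},\qquad \eta(y)=\big(\sqrt{\lambda^*_{Y,j}}\,u_{Y,j}(y)\big)_{j\ge1}. \tag{2}$$
Finite lists are padded with zeros. We write $\xi=\xi(X)$ and $\xi_t=\xi(x_t)$, and likewise for $\eta$. The first lemma is a standard form of Mercer's expansion.

**Lemma 1 [Characterization of the kernel by coordinates]**
*Under (1), each coordinate of $\xi(\cdot)$ agrees $P_X$-almost everywhere with a function in $\mathcal H_\mathcal X$, and $k_\mathcal X(x,x')=\xi(x)^T\xi(x')$ for all $x,x'$ in a set of probability one. The same holds for $\eta$.*

Now let $(b_k)$ be an orthonormal basis of a separable real Hilbert space. Let $\zeta=(\zeta_k)$ be i.i.d. standard Gaussian variables, independent of the data, and define
$$G(v)=\sum_k\zeta_k\langle v,b_k\rangle .$$
For fixed $v$ the series converges almost surely and has law $\mathcal N(0,\|v\|^2)$. Hence any random vector $V$ independent of $\zeta$ satisfies
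$$\mathbb E\,e^{-s^2\|V\|^2/2}=\mathbb E\,e^{\mathrm isG(V)},\qquad s\in\mathbb R. \tag{3}$$
The exponent on the right is linear in $V$. This reduces the next two facts, usually deduced from limit theorems in Hilbert space, to their scalar versions.

**Lemma 2 [Characterization of limiting norms by one projection]**
*Let $W,W_1,W_2,\dots$ be i.i.d. in a separable real Hilbert space, with $\mathbb E\|W\|<\infty$ and $\mathbb EW=0$.*

*i. $\|\frac1n\sum_{t=1}^nW_t\|\to0$ in probability.*

*ii. If $\mathbb E\|W\|^2<\infty$ and $\gamma_k$ are the eigenvalues of the covariance operator of $W$, then*
$$\Big\|\frac1{\sqrt n}\sum_{t=1}^nW_t\Big\|^2\xrightarrow{d}Q\triangleq\sum_k\gamma_k\zeta_k^2. \tag{4}$$

## 3 Null Distributions of the Kernel-Based Tests

### 3.1 General results

Let $\lambda_{\mathbf x,1}\ge\dots\ge\lambda_{\mathbf x,n}$ be the eigenvalues of $\widetilde{\mathbf K}_X$, with any measurable choice of orthonormal eigenvectors $\mathbf V_{\mathbf x,i}$. Put $\psi_i=\sqrt{\lambda_{\mathbf x,i}}\,\mathbf V_{\mathbf x,i}$, and define $\lambda_{\mathbf y,j}$ and $\phi_j$ from $\widetilde{\mathbf K}_Y$ in the same way. Let
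$$S_{ij}=\frac1{\sqrt n}\psi_i^T\phi_j,\qquad \mathbf N=\xi\eta^T,$$
so that $N_{ij}=\sqrt{\lambda^*_{X,i}\lambda^*_{Y,j}}\,u_{X,i}(X)u_{Y,j}(Y)$. The next three results carry the same numbers as in Zhang et al. (2011).

**Theorem 3** *Let $k_\mathcal X$ and $k_\mathcal Y$ be centred kernels satisfying (1). Suppose that $f(X)$ and $g(Y)$ are uncorrelated for all $f\in\mathcal H_\mathcal X$ and $g\in\mathcal H_\mathcal Y$.*

*1) If $\lambda^*_{X,L}\ne\lambda^*_{X,L+1}$ and $\lambda^*_{Y,L}\ne\lambda^*_{Y,L+1}$, then, as $n\to\infty$,*
$$\sum_{i,j=1}^LS_{ij}^2\xrightarrow{d}\sum_{k=1}^{L^2}\mathring\lambda^*_k\zeta_k^2, \tag{5}$$
*where $\mathring\lambda_k^*$ are the eigenvalues of $\mathbb E(\mathbf w\mathbf w^T)$ and the vector $\mathbf w$ lists the $N_{ij}$ with $i,j\le L$.*

*2) If moreover $X$ and $Y$ are independent, then, with i.i.d. standard Gaussian $\zeta_{ij}$,*
$$\sum_{i,j=1}^LS_{ij}^2\xrightarrow{d}\sum_{i,j=1}^L\lambda^*_{X,i}\lambda^*_{Y,j}\zeta_{ij}^2. \tag{6}$$

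*3) Both results hold, without any gap condition, with $L=n$ on the left and $L=\infty$ on the right.*

All proofs are given in the Appendix. Eigenvalues may be repeated on either side of the cut at $L$, and $X$ and $Y$ may share variables.

### 3.2 Unconditional independence testing

In practice the null distribution is simulated from a variable $\check T$ whose weights depend on the data $\mathcal D$. We say that $\check T$ *reproduces* $Q$ if $\mathbb E[h(\check T)\mid\mathcal D]\to\mathbb Eh(Q)$ in probability for every bounded continuous $h$. This implies $\check T\xrightarrow{d}Q$.

**Theorem 4 [Independence test]**
*Let the kernels be centred and satisfy (1), let $X$ and $Y$ be independent, and put $Q=\sum_{i,j}\lambda^*_{X,i}\lambda^*_{Y,j}\zeta_{ij}^2$. Then $T_{UI}=\frac1n\mathrm{Tr}(\widetilde{\mathbf K}_X\widetilde{\mathbf K}_Y)$ converges in distribution to $Q$, and $\check T_{UI}=\frac1{n^2}\sum_{i,j\le n}\lambda_{\mathbf x,i}\lambda_{\mathbf y,j}\zeta_{ij}^2$ reproduces $Q$.*

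### 3.3 Conditional independence testing

The sample now consists of i.i.d. copies of $(X,Y,Z)$, and $\ddot X=(X,Z)$. Take fixed measurable kernels for $\ddot X$, $Y$ and $Z$ that are bounded by 1 and have separable RKHS's, such as the default Gaussian kernels of the KCI-test. For fixed $\varepsilon>0$ put
$$\mathbf R_Z=\varepsilon(\widetilde{\mathbf K}_Z+\varepsilon\mathbf I)^{-1},\qquad \widetilde{\mathbf K}_{\ddot X|Z}=\mathbf R_Z\widetilde{\mathbf K}_{\ddot X}\mathbf R_Z,\qquad \widetilde{\mathbf K}_{Y|Z}=\mathbf R_Z\widetilde{\mathbf K}_Y\mathbf R_Z.$$
Let $\mathring\lambda_k$ be the eigenvalues of the entrywise product of the last two matrices. This product is the matrix $\check{\mathbf w}^T\check{\mathbf w}$ of Zhang et al.

**Proposition 5 [Conditional independence test]**
*Suppose that $\mathbb E[g(Y)|Z]$ lies in $\mathcal H_\mathcal Z+\mathbb R$ for all $g\in\mathcal H_\mathcal Y$, and that $\mathbb E[f(\ddot X)|Z]$ lies in the $L^2(P_Z)$-closure of $\mathcal H_\mathcal Z+\mathbb R$ for all $f\in\mathcal H_{\ddot{\mathcal X}}$. If $X\perp\!\!\!\perp Y|Z$, then*
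$$T_{CI}=\tfrac1n\mathrm{Tr}(\widetilde{\mathbf K}_{\ddot X|Z}\widetilde{\mathbf K}_{Y|Z})$$
*converges in distribution to a weighted sum $Q$ of independent $\chi_1^2$ variables, and $\check T_{CI}=\frac1n\sum_k\mathring\lambda_k\zeta_k^2$ reproduces $Q$.*

Section 3.3 of Zhang et al. takes both regression functions in $\mathcal H_\mathcal Z$, which implies our hypothesis. We make no claim without such a hypothesis, or for hyperparameters learned from the data. He et al. (2025) point out that the original sketch does not clearly cover estimated regressions. Tang and Li (2026) prove a version under further smoothness and eigenvalue-decay conditions. We control the regression error by conditioning on the sample of $Z$, following Shah and Peters (2020).

## 4 Examples

Two examples with $L=1$ explain the reading (1). In each, the kernels are inner products of the stated features, which can be realized as functions of continuous variables. The symbols $\sigma,\sigma'$ denote independent fair signs, independent of everything else. Neither example is used in the proofs.

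### 4.1 On the marginal conditions

Let $P(J=j)=1/(j(j+1))$ for $j\ge1$, and let $\xi=\sigma J^{2/3}e_J$, where $(e_j)$ is the standard basis of $\ell^2$. The eigenvalues $j^{1/3}/(j+1)$ are distinct and square summable. So $\mathcal H_\mathcal X\subset L^2(P_X)$ and $k_\mathcal X\in L^2(P_X\times P_X)$, although the first condition in (1) fails. Let $\eta=Y$ be an independent standard Gaussian variable.

Given the $x_t$, the variable $S_{11}^2$ has law $(\lambda_{\mathbf x,1}/n)\chi_1^2$. Testing $\widetilde{\mathbf K}_X$ on differences of coordinate vectors gives $\lambda_{\mathbf x,1}\ge\frac12\max_t\|\xi_t-\xi_1\|^2$. With probability tending to one, $\max_tJ_t>n^{4/5}$, and then $\max_t\|\xi_t\|^2>n^{16/15}$. Thus $S_{11}^2\to\infty$ in probability, and (6) fails.

### 4.2 On the product condition

Let $R>0$ satisfy $P(R^2>r)=r^{-5/4}$ for $r\ge1$. According to an independent fair coin, let $(\xi^{(1)},\xi^{(2)},\eta)$ equal $R(2\sigma,\sigma',0)$ or $R(0,\sigma',\sigma)$. The first two conditions in (1) hold, $\xi$ has covariance $\mathrm{diag}(10,5)$, and $\mathbb E[\xi\eta]=0$. Since $N_{11}=0$, the right side of (5) is zero.

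Let $\hat\Sigma_{12}$ be the sample covariance of $\xi^{(1)}$ and $\xi^{(2)}$. Let $C_i$ be $\sqrt n$ times that of $\xi^{(i)}$ and $\eta$. The leading sample eigenvector is $\pm(\cos\theta,\sin\theta)$ with $\sin\theta=(\frac15+o_P(1))\hat\Sigma_{12}$. We have $|S_{11}|=|C_1\cos\theta+C_2\sin\theta|$ and $C_1=o_P(1)$.

Both $\xi^{(1)}\xi^{(2)}$ and $\xi^{(2)}\eta$ are symmetric with tails proportional to $r^{-5/4}$. Their sample sums divided by $n^{4/5}$ therefore converge to stable laws without atoms (Feller, 1971, XVII.5). So $n^{1/5}|\sin\theta|$ and $n^{-3/10}|C_2|$ are bounded away from zero in probability. Hence $|S_{11}|\to\infty$ in probability, and (5) fails.

## 5 Conclusion

We proved the limit theorem behind the KCI-test from scalar limit theorems. Given one Gaussian direction, the projected data are i.i.d. real variables whose variance is the weighted $\chi^2$ sum. Their CLT gives the law of the statistic, and the LLN for their squares justifies the simulated null distribution of the conditional test.

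## Appendix: Proofs

The proof of Theorem 3 uses Lemmas 1 and 2 and one more lemma, a known variant of the Davis–Kahan inequality. Its short proof follows Vu and Lei (2013) and Reiß and Wahl (2020, Lemma 2.6).

**Lemma 6** *Let $\Sigma$ and $\hat\Sigma$ be positive semidefinite Hilbert–Schmidt operators on $\ell^2$, each with an orthonormal eigenbasis listed by nonincreasing eigenvalue. Let $\mathbf P$ and $\hat{\mathbf P}$ project on the first $L$ vectors of these bases, and let $\lambda_i$ be the eigenvalues of $\Sigma$. Then*
$$(\lambda_L-\lambda_{L+1})\|\hat{\mathbf P}-\mathbf P\|\le2\|\hat\Sigma-\Sigma\|.$$

**Proof.** Let $(e_i)$ be the eigenbasis of $\Sigma$, and put $\mathbf D=\mathbf P-\hat{\mathbf P}$ and $c=(\lambda_L+\lambda_{L+1})/2$. The vector $\mathbf De_i$ is $(\mathbf I-\hat{\mathbf P})e_i$ for $i\le L$ and $-\hat{\mathbf P}e_i$ for $i>L$. So $e_i^T\mathbf De_i$ equals $\|\mathbf De_i\|^2$ in the first case and $-\|\mathbf De_i\|^2$ in the second. Since $\mathrm{Tr}\,\mathbf D=0$,
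$$\mathrm{Tr}(\Sigma\mathbf D)=\sum_i(\lambda_i-c)\,e_i^T\mathbf De_i=\sum_i|\lambda_i-c|\,\|\mathbf De_i\|^2\ge\frac{\lambda_L-\lambda_{L+1}}2\|\mathbf D\|^2 .$$
Exchanging the two operators gives $-\mathrm{Tr}(\hat\Sigma\mathbf D)\ge0$. Add the two inequalities and apply Cauchy–Schwarz. ∎

**Proof of Lemma 1.** The natural map $\iota:\mathcal H_\mathcal X\to L^2(P_X)$ has squared Hilbert–Schmidt norm $\mathbb Ek_\mathcal X(X,X)<\infty$, and $\iota\iota^*$ is the integral operator. By the singular value decomposition (SVD), the functions $f_i=\iota^*u_{X,i}/\sqrt{\lambda^*_{X,i}}$ form an orthonormal basis of $(\ker\iota)^\perp$, and $\iota f_i=\sqrt{\lambda^*_{X,i}}\,u_{X,i}$. Add a countable orthonormal basis of $\ker\iota$, whose members all vanish outside one null set. Parseval's identity $k_\mathcal X(x,x')=\sum_ff(x)f(x')$, summed over the whole basis, gives the claim. ∎

**Proof of Lemma 2.** In case (i) take any basis $(b_k)$ and put $p=1$. In case (ii) take an eigenbasis of the covariance operator, whose trace $\mathbb E\|W\|^2$ is finite, and put $p=2$. By Fubini's theorem all the series $G(W_t)$ converge almost surely, so $G$ is almost surely linear on the span of the $W_t$.

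The $m$th partial sum $G_m(W)$ converges to $G(W)$ in $L^p$, because
$$\mathbb E|G(W)-G_m(W)|^p\le\mathbb E\Big(\sum_{k>m}\langle W,b_k\rangle^2\Big)^{p/2}\to0 .$$
Given $\zeta$, it has mean zero, and in case (ii) it has variance $\sum_{k\le m}\gamma_k\zeta_k^2$. Therefore, *given $\zeta$, the $G(W_t)$ are i.i.d. real variables with mean zero and, in case (ii), with variance $Q<\infty$.*

For almost every $\zeta$, the scalar LLN in case (i) and the scalar CLT in case (ii) give, respectively,
$$\mathbb E\big[e^{\mathrm is\sum_tG(W_t)/n}\,\big|\,\zeta\big]\to1,\qquad \mathbb E\big[e^{\mathrm is\sum_tG(W_t)/\sqrt n}\,\big|\,\zeta\big]\to e^{-s^2Q/2}.$$
Average over $\zeta$ by bounded convergence and use (3):
$$\mathbb E\,e^{-s^2\|\sum_tW_t/n\|^2/2}\to1,\qquad \mathbb E\,e^{-s^2\|\sum_tW_t/\sqrt n\|^2/2}\to\mathbb E\,e^{-s^2Q/2}.$$
If the Laplace transforms of nonnegative variables converge pointwise to that of a finite variable, the variables converge to it in distribution (Feller, 1971, XIII.1). Both claims follow. ∎

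**Proof of Theorem 3.** By Lemma 1 and the hypotheses, $\xi$, $\eta$ and $\mathbf N$ have mean zero and square-integrable norms. In particular $\mathbb E\|\bar\xi\|^2$ and $\mathbb E\|\bar\eta\|^2$ are $O(1/n)$.

Let $\mathbf A$ and $\mathbf B$ be the $n\times\infty$ matrices with rows $(\xi_t-\bar\xi)^T$ and $(\eta_t-\bar\eta)^T$. Almost surely $\mathbf A\mathbf A^T=\widetilde{\mathbf K}_X$. Take $\alpha_i=\mathbf A^T\mathbf V_{\mathbf x,i}/\sqrt{\lambda_{\mathbf x,i}}$ for $\lambda_{\mathbf x,i}>0$, followed by an orthonormal basis of $\ker\mathbf A$. By the SVD this is an ordered orthonormal eigenbasis of $\hat\Sigma_X=\frac1n\mathbf A^T\mathbf A$, with $\mathbf A\alpha_i=\psi_i$ for $i\le n$ and $\mathbf A\alpha_i=0$ for $i>n$. Define $\beta_j$ from $\mathbf B$ in the same way. Then $S_{ij}=\alpha_i^T\mathbf C\beta_j$, where
$$\mathbf C=\frac{\mathbf A^T\mathbf B}{\sqrt n}=\frac1{\sqrt n}\sum_t\xi_t\eta_t^T-\sqrt n\,\bar\xi\bar\eta^T, \tag{7}$$
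and the last term has norm $O_P(n^{-1/2})$. Let $\hat{\mathbf P}_X$ and $\hat{\mathbf P}_Y$ project on the first $L$ of the $\alpha_i$ and of the $\beta_j$. Parseval's identity gives
$$\sum_{i,j=1}^nS_{ij}^2=\|\mathbf C\|^2,\qquad\sum_{i,j=1}^LS_{ij}^2=\|\hat{\mathbf P}_X\mathbf C\hat{\mathbf P}_Y\|^2. \tag{8}$$

*The case $L=n$.* By (7) and (8), Lemma 2(ii) with $W=\mathbf N$ gives (5). In particular $\|\mathbf C\|=O_P(1)$.

*Fixed $L$.* Let $\mathbf P$ project on the first $L$ coordinates. By (7) and Lemma 2(ii) with $W=\mathbf P\mathbf N\mathbf P$, the variable $\|\mathbf P\mathbf C\mathbf P\|^2$ converges in distribution to the right side of (5). Put $\Sigma_X=\mathbb E\xi\xi^T=\mathrm{diag}(\lambda^*_{X,i})$. Lemma 2(i) with $W=\xi\xi^T-\Sigma_X$ gives
$$\|\hat\Sigma_X-\Sigma_X\|\le\Big\|\frac1n\sum_t\xi_t\xi_t^T-\Sigma_X\Big\|+\|\bar\xi\|^2=o_P(1), \tag{9}$$
and likewise for $Y$. By Lemma 6 and the two gap conditions,
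$$\|\hat{\mathbf P}_X\mathbf C\hat{\mathbf P}_Y-\mathbf P\mathbf C\mathbf P\|\le\big(\|\hat{\mathbf P}_X-\mathbf P\|+\|\hat{\mathbf P}_Y-\mathbf P\|\big)\|\mathbf C\|=o_P(1).$$
With (8), this proves (5).

*Independence.* Here $\mathbb E[N_{ij}N_{kl}]=\lambda^*_{X,i}\lambda^*_{Y,j}\delta_{ik}\delta_{jl}$. The covariance is diagonal, so (5) becomes (6), for finite and infinite $L$. ∎

This completes the proof of the main theorem.

*Remark.* Suppose that only the third condition in (1) fails, and that each $N_{ij}$ is square integrable, so that the right side $Q_L$ of (5) is defined for finite $L$. Then statement 3) still holds, with both sides tending to $+\infty$ in probability. Indeed, $\|\mathbf C\|^2\ge\|\mathbf P\mathbf C\mathbf P\|^2\xrightarrow{d}Q_L$ for every $L$, and as $L\to\infty$,
$$\mathbb Ee^{-Q_L/2}=\prod_k(1+\mathring\lambda_k^*)^{-1/2}\le\Big(1+\sum_{i,j\le L}\mathbb EN_{ij}^2\Big)^{-1/2}\to0 .$$

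**Proof of Theorem 4.** Since $T_{UI}=\|\mathbf C\|^2$, the first claim is statement 3) of Theorem 3. For the second we show, as Gretton et al. (2009) do in the two-sample problem, that the eigenvalues converge in $\ell^1$.

Put $\lambda_{\mathbf x,i}=0$ for $i>n$. The min-max principle gives $|\lambda_{\mathbf x,i}/n-\lambda^*_{X,i}|\le\Delta\triangleq\|\hat\Sigma_X-\Sigma_X\|$. Using $|a|=a+2\max(-a,0)$, we obtain
$$\sum_i\Big|\frac{\lambda_{\mathbf x,i}}n-\lambda^*_{X,i}\Big|\le\mathrm{Tr}\,\hat\Sigma_X-\mathrm{Tr}\,\Sigma_X+2\sum_i\min(\lambda^*_{X,i},\Delta)=o_P(1), \tag{10}$$
by the scalar LLN, (9) and dominated convergence. The same holds for $Y$, so the products of the eigenvalues converge in $\ell^1$ too. Hence $\mathbb E[\,|\check T_{UI}-Q|\mid\mathcal D]=o_P(1)$, and $\check T_{UI}\to Q$ in probability. Since $Q$ is independent of $\mathcal D$, every bounded continuous $h$ satisfies
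$$\mathbb E\big|\mathbb E[h(\check T_{UI})\mid\mathcal D]-\mathbb Eh(Q)\big|\le\mathbb E|h(\check T_{UI})-h(Q)|\to0. \tag{11}$$
∎

**Proof of Proposition 5.** Take an orthonormal basis $(f_j)$ of $\mathcal H_{\ddot{\mathcal X}}$ and put $m_j(Z)=\mathbb E[f_j(\ddot X)|Z]$. Define the matrices $\mathbf F=(f_j(\ddot x_t))_{t,j}$, $\mathbf M=(m_j(z_t))_{t,j}$ and $\mathbf E=\mathbf F-\mathbf M$, and denote the rows of $\mathbf E$ by $\rho_t^T$. Primes denote the same objects for $Y$. The matrix $\mathbf U=\mathbf R_Z\mathbf H$ is symmetric with eigenvalues in $[0,1]$, and
$$\widetilde{\mathbf K}_{\ddot X|Z}=\mathbf U\mathbf F\mathbf F^T\mathbf U,\qquad T_{CI}=\tfrac1n\|\mathbf F^T\mathbf U^2\mathbf F'\|^2 .$$

*Step 1: the regression.* We claim that, for a constant $c$,
$$\|\mathbf U\mathbf M'\|_{op}\le c\ \text{ a.s.},\qquad \|\mathbf U\mathbf M\|^2+\|\mathbf U\mathbf M'\|^2+\|\mathbf I-\mathbf U\|^2=o_P(n). \tag{12}$$
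Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\widetilde{\mathbf K}_Z$. Those of $\mathbf U\mathbf K_Z\mathbf U$ are $\varepsilon^2\kappa_i/(\kappa_i+\varepsilon)^2\le\varepsilon$, and $\mathbf U\mathbf 1=0$. So for $h\in\mathcal H_\mathcal Z$ and $a\in\mathbb R$, the vector $h(\mathbf z)=(h(z_t))_t$ satisfies
$$\|\mathbf U(h(\mathbf z)+a\mathbf 1)\|\le\sqrt\varepsilon\,\|h\|_{\mathcal H_\mathcal Z}. \tag{13}$$

For each $g\in\mathcal H_\mathcal Y$ there is a unique $h_g\in\mathcal H_\mathcal Z$, orthogonal to the almost surely constant members of $\mathcal H_\mathcal Z$, such that $\mathbb E[g(Y)|Z]-h_g(Z)$ is almost surely constant. The linear map $g\mapsto h_g$ has a closed graph, because RKHS convergence implies $L^2$ convergence. It is therefore bounded. Applying (13) to $h_g$, for $g$ in a countable dense set, proves the first part of (12).

Approximating $m_j$ in $L^2$ by functions $h+a$, and using (13) and $\|\mathbf U\|_{op}\le1$, gives $\frac1n\mathbb E\|\mathbf Um_j(\mathbf z)\|^2\to0$ for each $j$. These terms are bounded by $\mathbb Em_j^2$, whose sum is at most 1. So $\mathbb E\|\mathbf U\mathbf M\|^2=o(n)$, and likewise for $\mathbf M'$.

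Finally, for every $r$,
$$\|\mathbf I-\mathbf U\|^2\le\mathrm{Tr}(\mathbf I-\mathbf U)=1+\sum_i\frac{\kappa_i}{\kappa_i+\varepsilon}\le1+r+\frac1\varepsilon\sum_{i>r}\kappa_i .$$
Relation (10) involves only one kernel, so it applies to the centred kernel of $Z$. It gives $\frac1n\sum_{i>r}\kappa_i\to\sum_{i>r}\lambda^*_{Z,i}$ in probability. This limit is arbitrarily small for large $r$, which proves (12).

*Step 2: the statistic.* Write $\mathbb E_{\mathbf z}$ for expectation given the $z_t$. Under CI the $2n$ vectors $\rho_t,\rho_t'$ are conditionally independent and centred, and their squared norms have conditional mean at most 1. For any matrix $\Gamma$ of suitable size that depends only on $\mathbf z$, expanding the square shows that
$$\mathbb E_{\mathbf z}\|\Gamma\mathbf E\|^2,\quad\mathbb E_{\mathbf z}\|\Gamma\mathbf E'\|^2,\quad\mathbb E_{\mathbf z}\|\mathbf E^T\Gamma\mathbf E'\|^2\ \le\ \|\Gamma\|^2. \tag{14}$$
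Now
$$\mathbf F^T\mathbf U^2\mathbf F'-\mathbf E^T\mathbf E'=\mathbf M^T\mathbf U^2\mathbf M'+\mathbf M^T\mathbf U^2\mathbf E'+\mathbf E^T\mathbf U^2\mathbf M'-\mathbf E^T(\mathbf I-\mathbf U^2)\mathbf E' .$$
The squared norms of the four terms have conditional means at most $c^2\|\mathbf U\mathbf M\|^2$, $\|\mathbf U\mathbf M\|^2$, $\|\mathbf U\mathbf M'\|^2$ and $4\|\mathbf I-\mathbf U\|^2$. All are $o_P(n)$ by (12). Also $\mathbf E^T\mathbf E'=\sum_tW_t$, where the $W_t=\rho_t{\rho'_t}^T$ are i.i.d., bounded and centred. Lemma 2(ii) gives $T_{CI}\xrightarrow{d}Q$, with $Q$ as in (4).

*Step 3: the simulated distribution.* Let $\hat\rho_t$ and $\hat\rho'_t$ be the transposed rows of $\mathbf U\mathbf F$ and $\mathbf U\mathbf F'$, and put $\hat W_t=\hat\rho_t(\hat\rho'_t)^T$. Then
$$\hat W_t-W_t=(\hat\rho_t-\rho_t)(\hat\rho'_t)^T+\rho_t(\hat\rho'_t-\rho'_t)^T.$$
In each product the two factors are independent given $\mathbf z$. By (12) and (14), $\mathbb E_{\mathbf z}\|\hat\rho_t'\|^2\le c^2+1$ and
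$$\sum_t\mathbb E_{\mathbf z}\|\hat\rho_t-\rho_t\|^2\le\|\mathbf U\mathbf M\|^2+\|\mathbf I-\mathbf U\|^2=o_P(n),$$
and the last bound also holds with primes. Hence $\frac1n\sum_t\|\hat W_t-W_t\|^2=o_P(1)$.

Take $G$ as in the proof of Lemma 2(ii). Given $\mathcal D$, the vector $(G(\hat W_t))_t$ is centred Gaussian. Its covariance is the entrywise product of $\widetilde{\mathbf K}_{\ddot X|Z}$ and $\widetilde{\mathbf K}_{Y|Z}$. So $\frac1n\sum_tG(\hat W_t)^2$ has the same conditional law as $\check T_{CI}$.

Given $\zeta$, the scalar LLN yields $\frac1n\sum_tG(W_t)^2\to Q$. Given $\mathcal D$, the mean of $\frac1n\sum_tG(\hat W_t-W_t)^2$ is $\frac1n\sum_t\|\hat W_t-W_t\|^2=o_P(1)$. By the triangle inequality in $\mathbb R^n$, $\frac1n\sum_tG(\hat W_t)^2\to Q$ in probability. We conclude as in (11). ∎
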